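# Finding Kernel Density Modes and Robust Centers with Random Initialization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the global maximization of a sum of $n$ radial functions on $\mathbb R^d$. The problem includes finding the mode of a kernel density estimate and computing non-convex robust estimates of location. We show that its cost is controlled by the rate at which the kernel decays, regardless of the dimension. If the derivative of a convex kernel decays no faster than a power $q$, then a restarted random walk reaches relative error $\epsilon$ in $(q/\epsilon)^{O(q)}$ times polynomial time. For the Cauchy kernel and the Student likelihood, a refinement step makes the running time polynomial in the input length and $\log(1/\epsilon)$. For the logistic and sigmoid kernels, the same method reaches error $1/n$ in time $n^{O(\log\log n)}$, which we prove optimal under the exponential time hypothesis. These results answer questions of Luo, Musco and Widdershoven.

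## 1 Introduction

Locating the densest point of a data set is a basic step in clustering, tracking and robust estimation. Given points $p_1,\dots,p_n\in\mathbb R^d$, weights $\alpha_i>0$, bandwidths $h_i>0$ and a decreasing function $\kappa$, the task is to maximize

$$f(x):=\sum_{i=1}^n\alpha_i\,\kappa\big(\|x-p_i\|^2/h_i^2\big).\tag{1}$$

When $\kappa\ge0$, the function $f$ is a kernel density estimate and its maximizer is the mode. When $\kappa\le0$, the function $-f$ is an empirical risk and its minimizer is an M-estimate of location. Write $f^*$ for the maximum. We call $x$ an *$\epsilon$-mode* if $f(x)\ge f^*-\epsilon|f^*|$.

The objective is not concave, and the usual mean-shift iteration (Comaniciu and Meer, 2002) can stop at a poor local maximum. Luo, Musco and Widdershoven (2023) give an algorithm whose running time is exponential in $\widetilde O(\log^3n/\epsilon^2)$ for the following kernels:

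$$\underbrace{\frac1{1+t}}_{\text{Cauchy}},\qquad \underbrace{\operatorname{sech}^2(\sqrt t/2)}_{\text{logistic}},\qquad\underbrace{\operatorname{sech}\sqrt t}_{\text{sigmoid}},\qquad\underbrace{e^{-t^\beta}\quad(0<\beta\le1)}_{\text{generalized Gaussian}}.\tag{2}$$

They also show that finding a $(1/n)$-mode is NP-hard for the box kernel. They ask whether any natural kernel admits a polynomial-time algorithm, and whether hardness can be proved for smooth kernels such as the logistic and the sigmoid.

In this paper we answer both questions positively. We also decide, under standard hypotheses, which kernels in (2) admit a polynomial-time algorithm.

### 1.1 Our contributions

Our starting point is an idea of Zhang, Lee, Wainwright and Jordan (2015) for learning halfspaces. They sample a few points according to importance weights, guess the inner products of these points with the unknown optimum, and fit the guesses by least squares. The chance of a good guess does not depend on the dimension, so restarts find a near-optimal solution. The number of restarts is exponential in $1/\epsilon^2$, and they prove that polynomial dependence on $1/\epsilon$ is impossible for halfspaces unless $\mathbf{RP}=\mathbf{NP}$.

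Our first contribution is a version of this scheme that does achieve polynomial dependence for radial objectives. We guess one inner product at a time, and we recompute the importance weights after each guess. If the kernel has *order* $q$, meaning roughly that its derivative decays no faster than $t^{-q}$, then halving the distance to a global maximizer costs a factor of only $2^{O(q)}$ in probability (Theorem 1). This is the cost one would expect in dimension $O(q)$.

We next add a refinement step for completely monotone kernels, which lowers the running time to $(q+\log(1/\epsilon))^{O(q)}$ times a polynomial (Theorem 2). The Cauchy kernel has order two, so its mode can be found to exponentially small error in polynomial time, in any dimension. The same holds for the Student location likelihood and other non-convex robust losses (Corollary 1). The factor $q^{O(q)}$ is necessary under the exponential time hypothesis, or ETH (Proposition 1).

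Finally, we treat the remaining kernels in (2). After a negligible perturbation they have order $O(\log(n/\epsilon))$. This gives a $(1/n)$-mode in time $n^{O(\log\log n)}$, and approximation ratio $O(n^\eta)$ in polynomial time for every fixed $\eta>0$ (Theorem 3). The first result is optimal under ETH and the second under Gap-ETH (Proposition 2). All of our algorithms allow each point its own weight and bandwidth.

### 1.2 Related work

#### 1.2.1 Finding modes

Lee, Li, Musco, Phillips and Tai (2019) treat the Gaussian kernel by projecting to $O(\log^3(n/\epsilon)/\epsilon^2)$ random dimensions. They then replace the objective by a polynomial and apply the algorithm of Renegar (1992). We borrow this last step. Luo et al. (2023) extend the projection argument to the kernels in (2).

Shenmaier (2019) constructs $n^{\mathrm{poly}(1/\epsilon)}$ candidate centers, one of which approximates the distances from any given point to the data within a factor $1+\epsilon$. For fixed $\epsilon$, this already gives polynomial time for the Cauchy kernel and quasi-polynomial time for the other kernels in (2). In all of these methods the exponent grows polynomially in $1/\epsilon$, so none of the bounds is subexponential at $\epsilon=1/n$.

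#### 1.2.2 Computing robust centers

The geometric median is a convex problem and can be computed in nearly linear time (Cohen et al., 2016). The Cauchy likelihood can have several local maxima even on the line (Reeds, 1985), and many non-convex robust estimators are NP-hard to compute (Bernholt, 2005). Searching for a center near the span of a small sample goes back at least to Bădoiu, Har-Peled and Indyk (2002), with a cost exponential in a power of $1/\epsilon$.

Two of our steps have familiar forms. The random walk resembles the randomized Kaczmarz method (Strohmer and Vershynin, 2009), with the right-hand sides guessed. The inner loop of the refinement is a subspace-constrained mean shift (Ozertem and Erdogmus, 2011), used here to carry out a Lyapunov–Schmidt reduction.

## 2 Preliminaries

Throughout, $\kappa$ is continuous on $[0,\infty)$ and is either everywhere non-negative or everywhere non-positive. We assume that $w:=-\kappa'$ is continuous, positive and non-increasing on $(0,\infty)$, so that $\kappa$ is convex. We write $\kappa_i(t):=\alpha_i\kappa(t/h_i^2)$ and $w_i:=-\kappa_i'$.

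The inputs are rational with total bit length $B$. We assume $n\ge2$ and $\epsilon,\delta\in(0,1/2]$, and that the data have diameter $R>0$. We also assume that $\kappa(0)-\kappa(t)=O(t^c)$ near zero for some $c>0$, and that $\kappa$ and the derivatives we use are computable to any number of bits in polynomial time. These conditions hold for every kernel named in the paper. Algorithms are described in exact arithmetic, and Appendix F treats rounding. Logarithms are natural unless a base is shown.

Projection onto the convex hull of the data increases no distance to a data point, so $f$ has a maximizer $x^*$ in that hull. We fix one and put $r^*:=\min_i\|x^*-p_i\|\le R$.

**Order of a kernel.** For an integer $q\ge1$, we say that $\kappa$ has *order $q$* if $t^qw(t)$ is non-decreasing. Each $\kappa_i$ then has order $q$ as well. The main examples are as follows.

| Problem | $\kappa(t)$ | Order |
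|---|---|---|
| Cauchy kernel | $(1+t)^{-1}$ | $2$ |
| Rational quadratic kernel | $(1+t)^{-\nu}$ | $\lceil\nu\rceil+1$ |
| Student or Cauchy location likelihood | $-\log(1+t)$ | $1$ |
| Geman–McClure loss | $-t/(1+t)$ | $2$ |
| Sum of powers of distances | $-t^\beta$, $0<\beta\le1$ | $1$ |

**Lemma 1.** *Let $\kappa$ have order $q$.*

*(a) For all $t>0$, we have $t\,w_i(t)\le q|\kappa_i(t)|$.*

*(b) If $r^*>0$ and $\|x-x^*\|\le\zeta r^*$, then $f(x)\ge f^*-q\zeta^2|f^*|$. If moreover $\kappa\ge0$, then $f(x)\ge(1+\zeta)^{-2q}f^*$.*

*(c) There is an integer $L=O(B+\log(1/\epsilon))$ such that, if $r^*<2^{-L}R$, then some data point is an $\epsilon$-mode.*

Appendix A contains the proof. From now on, $L$ denotes the integer in part (c).

**Complete monotonicity.** By Bernstein's theorem, a function on $(0,\infty)$ is completely monotone exactly when it has the form $\int_{[0,\infty)}e^{-tu}\,d\mu(u)$ for a non-negative measure $\mu$. If $w$ has this form, then $w$ and $\kappa$ extend holomorphically to $\operatorname{Re}t>0$, and

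$$|w(t)|\le w(\operatorname{Re}t),\qquad |w'(t)|\le|w'(\operatorname{Re}t)|.\tag{3}$$

The function $w$ is completely monotone in every row of the table.

**Polynomial inequalities.** We use the following result of Renegar (1992).

**Lemma 2.** *Consider $M$ polynomial inequalities of degree at most $D\ge2$ in $s$ real variables, with $\tau$-bit integer coefficients. Their feasibility can be decided in time $\mathrm{poly}(\tau)(MD)^{O(s)}$.*

**Maurey sampling.** Our lower bounds use Maurey's argument (Pisier, 1980) in the following form.

**Lemma 3.** *Let $\kappa$ be completely monotone with $\kappa(0)=1$, and let $p_1,\dots,p_n$ be i.i.d. With probability at least $0.99$,*

$$\sup_x\Big|\frac1n\sum_i\kappa(\|x-p_i\|^2)-\mathbb E\,\kappa(\|x-p_1\|^2)\Big|\le\frac{10}{\sqrt n}.$$

To see this, note that a mixture of Gaussian kernels is positive definite. Hence $\kappa(\|x-p\|^2)=\langle\phi(x),\phi(p)\rangle$ for unit vectors $\phi(\cdot)$ in a Hilbert space. The average of the $\phi(p_i)$ has mean squared error at most $1/n$, and the Markov and Cauchy–Schwarz inequalities give the claim.

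**Complexity assumptions.** We use the randomized versions of both hypotheses. ETH states that there are constants $\Delta,c_0>0$ for which no algorithm decides, in time $O(2^{c_0N})$, the satisfiability of 3-CNF formulas with $N$ variables that each occur in at most $\Delta$ clauses. Gap-ETH states the same, for some constant $\gamma\in(0,1]$, for distinguishing satisfiable formulas from those in which every assignment violates at least $\gamma N$ clauses.

These statements follow from the usual formulations (Impagliazzo, Paturi and Zane, 2001; Dinur, 2016; Manurangsi and Raghavendra, 2017) by sparsification and degree reduction (Papadimitriou and Yannakakis, 1991).

## 3 Heavy-Tailed Kernels

This section gives two algorithms for kernels of finite order. The first locates a global maximizer approximately. The second uses that location as the initial point of a high-accuracy computation.

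### 3.1 Initialization by guessing inner products

Algorithm 1 maintains a ball with center $x$ and radius $\rho$ that is meant to contain $x^*$. Each step picks a direction $u$, guesses the inner product $\langle u,x^*-x\rangle$, and moves to the nearest point consistent with the guess. The radius then shrinks by the amount that a correct guess would justify. We use the convention $0/\|0\|:=0$.

> **Algorithm 1: Random initialization by sequential guessing**
>
> **Input:** an instance of order $q$; parameters $\zeta\in(0,1/2]$ and $T$. Put $K:=720q$.
>
> Repeat $T$ times:
>
> 1. Let $x$ be a uniformly random data point. Draw $\rho_0$ uniformly from $\{R,R/2,\dots,2^{-L}R\}$ and set $\rho:=\rho_0$.
> 2. While $\rho>\zeta\rho_0/2$:
>    - Compute $v_i:=\kappa_i(\|x-p_i\|^2)-\kappa_i(\|x-p_i\|^2+\rho^2/2)$, $\pi_i:=v_i/\sum_lv_l$, $u_i:=(p_i-x)/\|p_i-x\|$ and $m:=\sum_i\pi_i(p_i-x)$.
>    - Draw $I\sim\pi$. Let $u$ be one of $0,\ m/\|m\|,\ u_I,\ -u_I$, each with probability $1/4$.
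>    - Draw $j\in\{1,\dots,K\}$, with probability $2^{-j}$ for $j<K$ and the remaining probability on $K$.
>    - Set $x\leftarrow x+\rho\sqrt{j/K}\,u$, and then $\rho\leftarrow\rho\,e^{-j/(2K)}$.
> 3. Record the endpoint $x$.
>
> **Output:** the endpoint or data point with the largest value of $f$.

We run the algorithm with $T:=\lceil n(L+1)(2/\zeta)^{6000q}\log(1/\delta)\rceil$.

**Theorem 1.** *Let $\kappa$ have order $q$. If $r^*\ge2^{-L}R$, then with probability at least $1-\delta$ some endpoint lies within distance $\zeta r^*$ of $x^*$.*

*Consequently, with $\zeta:=\sqrt{\epsilon/(4q)}$, the output on any instance is an $\epsilon$-mode with probability at least $1-\delta$, and the running time is*

$$\mathrm{poly}(B)\,(q/\epsilon)^{O(q)}\log(1/\delta).$$

The proof is in Appendix B. Its geometric content is that a move orthogonal to $p_i-x$ increases the distance to $p_i$. The weight $v_i$ is exactly the loss caused by such a move of length $\rho/\sqrt2$. Moving from $x$ to $x^*$ causes no loss overall, so the displacement must be aligned either with the weighted mean or with individual data points. The next lemma makes this precise. Call the state $(x,\rho)$ *valid* if $\|x^*-x\|\le\rho\le2r^*$.

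**Lemma 4.** *In a valid state, the vector $z:=x^*-x$ satisfies at least one of the following:*

*(i) $\|z\|^2\le\rho^2/2$;*

*(ii) $\langle m/\|m\|,z\rangle\ge\rho/6$ and $\|m\|\ge\rho/8$;*

*(iii) $\sum_i\pi_i\exp\big(72q\langle u_i,z\rangle^2/\rho^2\big)>5/4$.*

In case (iii), there is a level $\theta$ at which a sampled direction has correlation $\theta$ with $z$ with probability $e^{-O(q\theta^2)}$. Such a direction shrinks the radius by a factor $e^{-\theta^2/2}$. Thus, whatever $\theta$ is, the probability of a good step is at least the $O(q)$-th power of its shrinkage factor.

Algorithm 1 needs only first-order regularity of the kernel, but its running time is exponential in the number of correct digits. The next algorithm removes this limitation.

### 3.2 Refinement by solving a polynomial problem

After normalization, the Hessian of $f$ at any point other than a data point equals $-I+\Sigma$, where $\Sigma\succeq0$ has trace at most $2q$. Near a good initial point, the objective is therefore strongly concave on a subspace of codimension at most $8q$. Gradient ascent eliminates that subspace. What remains is an analytic function of at most $8q$ variables, which we interpolate and maximize. Put

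$$s:=\min\{d,8q\},\qquad\lambda:=\frac1{2200q^2},\qquad a:=\frac{\lambda}{6q},\qquad\epsilon':=\frac{\epsilon}{20q},$$

and let $D$ be the least positive integer with $3(D+1)^s2^{-D}\le\epsilon'$.

> **Algorithm 2: Random initialization followed by refinement**
>
> Run Algorithm 1 with $\zeta:=a/2$. For each endpoint $x_0$ with $r:=\min_i\|x_0-p_i\|\ge2^{-L-1}R$:
>
> 1. Put $W:=\sum_iw_i(\|x_0-p_i\|^2)$ and $\Phi(z):=\big(f(x_0+rz)-f(x_0)\big)/(2Wr^2)$. Let the columns of $U$ be orthonormal eigenvectors for the $s$ largest eigenvalues of $\nabla^2\Phi(0)$. Put $\Pi:=I-UU^\top$.
> 2. For $u\in[-a,a]^s$, define $y_D(u)$ by $D$ iterations of $y\leftarrow y+\Pi\nabla\Phi(Uu+y)$, starting from $y=0$. Discard the endpoint if a computed iterate has $\|y\|>\lambda$.
> 3. Let $P$ interpolate $u\mapsto\Phi(Uu+y_D(u))$ on the product grid with $D+1$ Chebyshev nodes per coordinate.
> 4. Find $\hat u$ that maximizes $P$ on $[-a,a]^s$ to within $\epsilon'$. Record $x_0+r(U\hat u+y_D(\hat u))$.
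>
> **Output:** the recorded point or data point with the largest value of $f$.

**Theorem 2.** *Let $\kappa$ have order $q$, and let $w$ be completely monotone. With probability at least $1-\delta$, Algorithm 2 returns an $\epsilon$-mode. Its running time is*

$$\mathrm{poly}(B)\,\big(q+\log(1/\epsilon)\big)^{O(q)}\log(1/\delta).$$

Appendix C contains the proof. Taking $q$ constant answers the first question of Luo et al.

**Corollary 1.** *For the Cauchy kernel, and for each other fixed function in the table of Section 2, an $\epsilon$-mode can be found with probability at least $1-\delta$ in time $\mathrm{poly}(B,\log(1/\epsilon))\log(1/\delta)$.*

### 3.3 Hardness result

Since $y^k\le k!\,e^y$ for $y\ge0$, the running time in Theorem 2 is at most $(2q)^{O(q)}\mathrm{poly}(B,1/\epsilon)$ for constant $\delta$. The dependence on the order cannot be improved.

**Proposition 1.** *Consider the kernel $(1+t)^{-\nu}$, where the integer $\nu$ is part of the input. Under ETH, no algorithm finds an $\epsilon$-mode with probability $2/3$ in time $\nu^{o(\nu)}\mathrm{poly}(B,1/\epsilon)$, even when all weights and bandwidths equal one.*

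The proof is in Appendix E.

## 4 Light-Tailed Kernels

We now consider the logistic, sigmoid and generalized Gaussian kernels in (2), which we call *light-tailed*. Set $\beta:=1/2$ for the first two. Each of these kernels then satisfies

$$\kappa(0)=1,\qquad e^{-t^\beta}\le\kappa(t)\le4e^{-t^\beta}.\tag{4}$$

Each is also completely monotone. This is classical for $e^{-t^\beta}$. For the other two it follows from the product formula $\operatorname{sech}\sqrt t=\prod_{j\ge1}\big(1+t/(\pi^2(j-\frac12)^2)\big)^{-1}$. Constants in this section may depend on $\beta$.

### 4.1 Adding a heavy tail

A light-tailed kernel has no finite order. However, its rapid decay occurs only where it is already negligible. We therefore run our algorithms on

$$\widetilde\kappa(t):=\kappa(t)+\frac{\xi}{1+t},$$

which has order $O(\log(1/\xi))$ and changes the objective by at most $\xi nf^*$.

**Theorem 3.** *For a light-tailed kernel with arbitrary weights and bandwidths, each of the following can be found with probability at least $1-\delta$:*

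*(a) an $\epsilon$-mode, in time $\mathrm{poly}(B)\,(n/\epsilon)^{O(\log\log(n/\epsilon))}\log(1/\delta)$;*

*(b) for any $\eta\in(0,1]$, a point with $f(x)\ge\frac12n^{-\eta}f^*$, in time $\mathrm{poly}(B)\,n^{O(\log(2/\eta))}\log(1/\delta)$.*

See Appendix D for the argument. The generalized Gaussian family includes the Laplace kernel ($\beta=1/2$). With $\beta=1$, the theorem covers mixtures of spherical Gaussians with unequal variances.

### 4.2 Hardness result for light-tailed kernels

The next result answers the second question of Luo et al., and it matches both parts of Theorem 3.

**Proposition 2.** *Fix a light-tailed kernel, and let all weights and bandwidths equal one.*

*(a) Under ETH, no algorithm finds a $(1/n)$-mode with probability $2/3$ in time $\mathrm{poly}(B)\,n^{o(\log\log n)}$.*

*(b) Under Gap-ETH, no polynomial-time algorithm finds, with probability $2/3$, a point with $f(x)\ge n^{-o(1)}f^*$. In particular, none finds an $\epsilon$-mode for a fixed $\epsilon$.*

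The reduction, given in Appendix E, stores $k$ Boolean variables in each real coordinate. The number of satisfied clauses becomes a trigonometric polynomial of low frequency, which can be deconvolved by the kernel. Maurey sampling then turns the result into a data set of only $2^{O(N/k)}$ points.

## 5 Conclusion

Guessing inner products one at a time, with importance weights adapted to the current scale, optimizes a radial objective of order $q$ as though it had $O(q)$ variables. This gives polynomial-time algorithms for the Cauchy kernel and several non-convex location estimators. It also gives conditionally optimal algorithms for the logistic and sigmoid kernels.

Two limitations remain. The constants in our exponents are far too large for practical use. For light-tailed kernels at a fixed $\epsilon$, we show that the running time is superpolynomial under Gap-ETH and at most $n^{O(\log\log n)}$, but we do not determine it exactly.

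## A Proof of Lemma 1

**Part (a).** If $\kappa\le0$, then $|\kappa_i(t)|\ge\kappa_i(0)-\kappa_i(t)\ge t\,w_i(t)$. If $\kappa\ge0$, then

$$\kappa_i(t)\ge\int_t^\infty w_i(u)\,du\ge w_i(t)\int_t^\infty(t/u)^{q+1}du=\frac{t\,w_i(t)}q.$$

**Part (b).** Put $t_i:=\|x-p_i\|^2$ and $t_i^*:=\|x^*-p_i\|^2$. Stationarity gives $\sum_iw_i(t_i^*)(x^*-p_i)=0$. By convexity and part (a),

$$f^*-f(x)\le\sum_iw_i(t_i^*)(t_i-t_i^*)=\|x-x^*\|^2\sum_iw_i(t_i^*)\le\zeta^2\sum_it_i^*w_i(t_i^*)\le q\zeta^2|f^*|.$$

If $\kappa\ge0$, part (a) says that $t^q\kappa_i(t)$ is non-decreasing. The second claim follows because $t_i\le(1+\zeta)^2t_i^*$.

**Part (c).** Moving from $x^*$ to its nearest data point increases each squared distance by at most $2Rr^*$. By convexity, the loss is at most $\sum_i[\kappa_i(0)-\kappa_i(2Rr^*)]$. This is at most $2^{O(B)-cL}$ once $L$ exceeds a suitable multiple of $B$.

It remains to check that $|f^*|\ge2^{-O(B)}$. If $\kappa\ge0$, then $f^*\ge\alpha_1\kappa(0)$. If $\kappa\le0$, some data point is at distance at least $R/2$ from $x^*$, and $|\kappa(t)|\ge\min\{1,t\}|\kappa(1)|$ because $|\kappa|$ is concave and increasing. ∎

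## B Proof of Theorem 1

We first use Lemma 4 to establish the following claim.

*In every valid state there is $j\in\{1,\dots,K\}$ such that, with probability at least $16^{-j}$, the next step draws $j$ and produces a valid state.*

Suppose that $u$ is a unit vector with $\langle u,z\rangle\ge\rho\sqrt{j/K}$. Then

$$\big\|z-\rho\sqrt{j/K}\,u\big\|^2\le\rho^2(1-j/K)\le\rho^2e^{-j/K},\tag{5}$$

so the step $(u,j)$ preserves validity.

In case (i) of Lemma 4, the choice $u=0$, $j=1$ preserves validity because $e^{-1/K}\ge1/2$. In case (ii), the choice $u=m/\|m\|$, $j=1$ preserves it by (5). Each choice has probability at least $1/8$.

In case (iii), let $J:=\lfloor K\langle u_I,z\rangle^2/\rho^2\rfloor\le K$ with $I\sim\pi$. Since $K=720q$, we have $\mathbb Ee^{(J+1)/10}>5/4$. If $\Pr(J\ge j)\le2^{-j}$ held for all $j\ge1$, stochastic domination would give

$$\mathbb Ee^{(J+1)/10}\le\sum_{j\ge1}2^{-j}e^{j/10}=\frac{e^{1/10}}{2-e^{1/10}}<\frac54.$$

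Hence $\Pr(J\ge j)>2^{-j}$ for some $j\in\{1,\dots,K\}$. The algorithm draws this $j$, an index with $J\ge j$, and the correct sign of $u_I$ with probability at least $4^{-j}/4\ge16^{-j}$. Inequality (5) now proves the claim.

Let $P(\ell)$ be the infimum, over valid starting states, of the probability that the walk stays valid until the values of $j$ drawn sum to at least $\ell$. Then $P(\ell)=1$ for $\ell\le0$, and $P(\ell)\ge\min_{1\le j\le K}16^{-j}P(\ell-j)$ for $\ell>0$. Induction gives $P(\ell)\ge16^{-(\ell+K)}$ for all $\ell>-K$. The loop ends when the sum reaches $\ell=2K\log(2/\zeta)$, and for this value

$$16^{-(\ell+K)}\ge16^{-3K\log(2/\zeta)}\ge(\zeta/2)^{6000q}.$$

Now assume $r^*\ge2^{-L}R$. With probability at least $1/(n(L+1))$, a round starts at a data point nearest to $x^*$ with $\rho_0\in[r^*,2r^*]$. This state is valid. If the walk stays valid, its endpoint is within $\zeta\rho_0/2\le\zeta r^*$ of $x^*$. By the choice of $T$, all rounds fail with probability at most $\delta$.

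The guarantee on the output follows from parts (b) and (c) of Lemma 1. Each round has $O(q\log(2/\zeta))$ steps, which gives the running time. ∎

### B.1 Proof of Lemma 4

Assume that (i) and (iii) fail. Rescaling space preserves the order, so we may take $\rho^2=2$. Then $1<\|z\|^2\le2$. Fix an index $i$, omit it from the notation, and put

$$t:=\|p-x\|^2,\qquad t^*:=\|p-x^*\|^2,\qquad b:=2\langle p-x,z\rangle,\qquad\tau:=\langle u,z\rangle/\rho.$$

These quantities satisfy

$$v=\kappa(t)-\kappa(t+1),\qquad b^2=8t\tau^2,\qquad t^*\ge t+1-b,\qquad t^*\ge t/9.$$

The last relation holds because $\sqrt t\le\sqrt{t^*}+\|z\|\le\sqrt{t^*}+2r^*\le3\sqrt{t^*}$. If $b\ne0$, then $t>0$ and $w(t+1)\le v\le w(t)$. We claim that

$$\kappa(t^*)-\kappa(t)\le v\Big(b-1+\tfrac14+\big(e^{72q\tau^2}-1\big)\Big).\tag{6}$$

*Case $0\le b\le1$.* Monotonicity and convexity give $\kappa(t^*)\le\kappa(t+1-b)\le\kappa(t)+v(b-1)$.

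*Case $b<0$.* We have

$$\kappa(t^*)-\kappa(t)\le-v-|b|\,w(t+1+|b|)=v(b-1)+|b|\big(v-w(t+1+|b|)\big).$$

If $|b|\le1/4$, the last term is at most $v/4$. Otherwise $1+|b|\le5|b|$, and the order condition gives

$$w(t+1+|b|)\ge v\,(1+5|b|/t)^{-q}\ge v\,(1-5q|b|/t).$$

The last term is then at most $5qvb^2/t=40q\tau^2v\le v(e^{72q\tau^2}-1)$.

*Case $b>1$.* Convexity gives $\kappa(t^*)-\kappa(t)\le(t-t^*)w(t^*)\le(b-1)w(t^*)$. We also have $(t+1)/t^*\le1+b/t^*\le1+9b/t$. The order condition and the monotonicity of $w$ therefore give $w(t^*)\le ve^{9qb/t}$. Since $b(e^y-1)\le e^{by}-1$ for $b\ge1$ and $y\ge0$,

$$\kappa(t^*)-\kappa(t)\le v\big(b-1+e^{9qb^2/t}-1\big)=v\big(b-1+e^{72q\tau^2}-1\big).$$

This proves (6). Let $V:=\sum_iv_i$. Summing (6) and using the failure of (iii), we obtain

$$0\le f^*-f(x)\le V\big(2\langle m,z\rangle-\tfrac12\big).\tag{7}$$

Thus $\langle m,z\rangle\ge1/4$, and so $\|m\|\ge1/(4\sqrt2)=\rho/8$.

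To bound $\|m\|$ from above, consider $x':=x+m/\|m\|$. Its squared distance to $p$ is $t+1-b'$, where $b':=2\langle p-x,m/\|m\|\rangle$. If $b'\notin[0,1]$, convexity gives $\kappa(t+1-b')-\kappa(t)\ge v(b'-1)$. If $b'\in[0,1]$, this difference is at least $-v$. In both cases it is at least $v(b'-2)$, so

$$f^*-f(x)\ge f(x')-f(x)\ge V(2\|m\|-2).$$

Comparison with (7) gives $\|m\|\le\langle m,z\rangle+3/4\le4\langle m,z\rangle$. Therefore $\langle m/\|m\|,z\rangle\ge1/4\ge\rho/6$, and (ii) holds. ∎

## C Proof of Theorem 2

By Lemma 1(c) and Theorem 1, it suffices to analyze an endpoint with $\|x_0-x^*\|\le ar^*/2$ when $r^*\ge2^{-L}R$. Such an endpoint has $r\ge r^*/2$, so the algorithm processes it. Translate and rescale so that $x_0=0$ and $r=1$. Then $t_i:=\|p_i\|^2\ge1$, and the maximizer $z^*$ satisfies $\|z^*\|\le a$ and $\nabla\Phi(z^*)=0$.

**Bounding the Hessian.** For $z\in\mathbb C^d$, put $t_i(z):=(z-p_i)^\top(z-p_i)$. If $\|z\|\le1/(6q)$, then

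$$|t_i(z)-t_i|\le3t_i\|z\|\le t_i/(2q),\qquad\|z-p_i\|^2\le2t_i.$$

Thus $\Phi$ is holomorphic on this ball. The order condition gives $t|w_i'(t)|\le qw_i(t)$ for real $t>0$. Together with (3) and $(1-\frac1{2q})^{-q}\le2$, it yields

$$|w_i(t_i(z))|\le2w_i(t_i),\qquad|w_i'(t_i(z))|\le4q\,w_i(t_i)/t_i.$$

Differentiating twice,

$$\nabla^2\Phi(z)=-\frac1W\sum_iw_i(t_i(z))\,I-\frac2W\sum_iw_i'(t_i(z))(z-p_i)(z-p_i)^\top.$$

Its operator norm on the ball is at most $2+16q\le18q$. The Schwarz lemma then gives

$$\|\nabla^2\Phi(z)-\nabla^2\Phi(0)\|\le216q^2\|z\|\le1/5\qquad\text{for }\|z\|\le2\lambda.$$

On this smaller ball we also have $\|\nabla\Phi(z)\|\le18q\|z-z^*\|\le1$, and hence $|\Phi(z)|\le1$.

At the origin, $\Sigma:=I+\nabla^2\Phi(0)=\frac2W\sum_i|w_i'(t_i)|\,p_ip_i^\top$ is positive semidefinite with trace at most $2q$. The choice of $s$ gives $\|\Pi\Sigma\|\le1/4$.

**Eliminating the concave directions.** The map $\Psi(z):=\Pi(z+\nabla\Phi(z))$ has Jacobian of norm at most $1/4+1/5<1/2$ for $\|z\|\le2\lambda$, and $\Psi(z^*)=\Pi z^*$. Take complex vectors $u$ and $y=\Pi y$ of norm at most $\lambda$. Then $\|Uu+y\|\le\sqrt2\lambda$, so

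$$\|\Psi(Uu+y)\|\le a+\tfrac12(\sqrt2\lambda+a)<\lambda.$$

The iteration in step 2 is $y\leftarrow\Psi(Uu+y)$. It is therefore a contraction of the ball $\|y\|\le\lambda$ into itself. Its fixed point $y(u)$ satisfies $\|y_D(u)-y(u)\|\le2^{-D}$, and it is holomorphic in $u$ as a uniform limit of holomorphic iterates.

It follows that $G(u):=\Phi(Uu+y(u))$ is holomorphic and bounded by one for $\|u\|<\lambda$. The point $u^*:=U^\top z^*$ lies in $[-a,a]^s$. Uniqueness of the fixed point gives $y(u^*)=\Pi z^*$, and so $G(u^*)=\Phi(z^*)$.

**Interpolating.** The cube $[-a,a]^s$ lies in the ball of radius $\lambda/2$. By Cauchy's estimate along complex lines, the degree-$j$ homogeneous part of $G$ is at most $2^{-j}$ in absolute value on the cube. Its Taylor polynomial of degree $D$ thus has error at most $2^{-D}$ there.

Chebyshev interpolation in one variable has norm at most $1+\frac2\pi\log(D+1)\le D+1$ (Trefethen, 2013, Chapter 15). The interpolated values differ from those of $G$ by at most $2^{-D}$. Therefore $|P-G|\le3(D+1)^s2^{-D}\le\epsilon'$ on the cube, and

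$$\Phi(U\hat u+y_D(\hat u))\ge P(\hat u)-2\epsilon'\ge P(u^*)-3\epsilon'\ge\Phi(z^*)-4\epsilon'.$$

By Lemma 1, $Wr^2\le\sum_it_iw_i(t_i)\le q|f(x_0)|\le2q|f^*|$. The recorded point thus loses at most $16q\epsilon'|f^*|<\epsilon|f^*|$.

**Running time.** We have $D=O((q+\log(1/\epsilon))^2)$, and $P$ has total degree at most $sD$. Step 4 is carried out by bisection, first on the value and then on the coordinates. Each test is an instance of Lemma 2 with $2s+1$ inequalities. One endpoint therefore costs $\mathrm{poly}(B)(sD)^{O(s)}$. There are $\mathrm{poly}(B,\log(1/\epsilon))(2q)^{O(q)}\log(1/\delta)$ endpoints, which gives the stated bound. ∎

## D Proof of Theorem 3

We first bound the order of $\widetilde\kappa$. For $\kappa(t)=e^{-t^\beta}$, we have $t|w'|/w=1-\beta+\beta t^\beta$. The other two kernels have the form $\operatorname{sech}^k y$ with $y=\sqrt t/k$ and $k\in\{1,2\}$. For them,

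$$w=\frac{\kappa\tanh y}{2\sqrt t},\qquad\frac{t|w'|}{w}=\frac12\Big(ky\tanh y+1-\frac{2y}{\sinh2y}\Big)\le\frac{1+\sqrt t}2.$$

In all cases $t|w'|\le(1+t^\beta)w$, and $w\le4e^{-t^\beta}$ for $t\ge1$.

Let $\xi\le1/2$. The function $\widetilde w=w+\xi(1+t)^{-2}$ is completely monotone and satisfies

$$t|\widetilde w'|\le(1+t^\beta)w+2\xi(1+t)^{-2}.$$

For a large constant $C$, the first term is at most $\xi(1+t)^{-2}$ whenever $t^\beta\ge C\log(1/\xi)$. Hence $t|\widetilde w'|\le(3+C\log(1/\xi))\widetilde w$ for all $t$, and $\widetilde\kappa$ has order $q=O(\log(1/\xi))$.

Let $\widetilde f$ be the objective built from $\widetilde\kappa$. Since $\alpha_i\le f(p_i)\le f^*$, we have $0\le\widetilde f-f\le\xi nf^*$.

For part (a), take $\xi=\epsilon/(2n)$. An $(\epsilon/2)$-mode of $\widetilde f$ is then an $\epsilon$-mode of $f$, and Theorem 2 finds one in the stated time.

For part (b), take $\xi=n^{-3}$, so that $q\le C'\log n$ for a constant $C'\ge1$. Run Algorithm 1 on $\widetilde f$ with $\zeta=\eta/(2C')$, and with $L$ chosen for accuracy $1/4$. By Theorem 1 and Lemma 1, the output satisfies $\widetilde f(x)\ge\min\{3/4,n^{-\eta}\}f^*$. Subtracting $n^{-2}f^*$ leaves at least $\frac12n^{-\eta}f^*$. Finally, $(2/\zeta)^{O(q)}=n^{O(\log(2/\eta))}$. ∎

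## E Proof of Propositions 1 and 2

Both propositions follow from one reduction. In this appendix, constants depend only on $\Delta$ and $\beta$, and $N$ is sufficiently large.

**Lemma 5.** *Let $1\le k\le\frac14\log_2N$ be an integer, let $d:=\lceil N/k\rceil$, and let $1/N\le\gamma\le1$. Let $\kappa$ be light-tailed or equal to $(1+t)^{-d}$. Given a formula as in Section 2, a randomized algorithm constructs, in time $2^{O(d)}$, an instance with $n=2^{\Theta(d)}$ points in $\mathbb R^d$ and unit weights and bandwidths. There are a number $\Gamma\ge\gamma^2Ne^{-O(4^k)}$ and a polynomial-time test on points of $\mathbb R^d$ with the following properties.*

- *If every assignment violates at least $\gamma N$ clauses, the test rejects every point.*
- *If the formula is satisfiable, then with probability at least $0.9$ the test accepts every $x$ with $f(x)\ge e^{-\Gamma/4}f^*$.*

For the claims under ETH, take $\gamma=1/N$ and $k=\lfloor\frac14\log_2N\rfloor$. Then $\Gamma\ge e^{-O(\sqrt N)}$ and $\log n=\Theta(N/\log N)$, so a $(1/n)$-mode is accurate enough for the test. We have $B\le2^{O(d)}=2^{o(N)}$. Moreover, both $n^{o(\log\log n)}$ and $d^{o(d)}$ are $2^{o(N)}$. An algorithm as in Proposition 2(a), or as in Proposition 1 with $\nu=d$, would therefore refute ETH.

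For Proposition 2(b), let $\gamma$ be the constant in Gap-ETH. The reduction followed by a polynomial-time algorithm takes time $2^{O(N/k)}$, which is at most $2^{c_0N}$ for a large constant $k$. For this $k$, we have $\Gamma=\Omega(N)$ and $n^{o(1)}=e^{o(N)}$. The assumed approximation ratio is therefore enough for the test, contradicting Gap-ETH. ∎

### E.1 Proof of Lemma 5

**The kernel as a noise distribution.** We work with a common bandwidth $h$ and rescale to $h=1$ at the end. Put $\psi(z):=\kappa(\|z\|^2/h^2)$, and let $Z$ have density proportional to $\psi$. We choose $h$ so that, for a constant $C\ge1$,

$$\psi(z)\ge e^{-Cd}\ \text{ for }\|z\|\le\sqrt d,\qquad\Pr\Big(\Big|\frac{\|Z\|}{\sqrt d}-1\Big|\ge u\Big)\le Ce^{-du^2/C}\ \text{ for }0\le u\le1.\tag{8}$$

For a light-tailed kernel, choose $(d/h^2)^\beta=d/(2\beta)$. By (4), the density of $(\|Z\|^2/h^2)^\beta$ is at most four times the Gamma density of shape $d/(2\beta)$. For $(1+t)^{-d}$, choose $h^2=d$. Then $\|Z\|^2/d$ is a ratio of two independent Gamma variables of shape $d/2$. In both cases the first part of (8) is immediate, and the second is a consequence of the Chernoff bound for Gamma variables.

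By complete monotonicity, $Z$ has the law of $SX$, where $X\sim N(0,I_d)$ and $S>0$ is an independent scalar. We have $\Pr(S>4)\Pr(\|X\|\ge\sqrt d/2)\le\Pr(\|Z\|\ge2\sqrt d)$. For large $d$, (8) thus implies $\Pr(S\le4)\ge1/2$. Hence

$$\chi(\omega):=\mathbb Ee^{\mathrm i\langle\omega,Z\rangle}=\mathbb Ee^{-S^2\|\omega\|^2/2}\ge\tfrac12e^{-8\|\omega\|^2}.\tag{9}$$

**Encoding the formula.** Put $Q:=2^k$. For $l\in\{0,\dots,Q-1\}$, define the Fejér weights

$$\phi_l(y):=\frac1{Q^2}\Big|\sum_{j=0}^{Q-1}e^{\mathrm ij(y-2\pi l/Q)}\Big|^2.$$

They are non-negative, they sum to one by Parseval's identity, and $\phi_l(2\pi l/Q)=1$.

Split the variables into $d$ blocks of size $k$, padding the last block if necessary. A point $x\in\mathbb R^d$ defines a random assignment in which block $j$ independently takes the value $l$ with probability $\phi_l(x_j)$. Let $g_c(x)$ be the probability that clause $c$ is satisfied. Put $g:=\sum_cg_c$, and let $M\le\Delta kd$ be the number of clauses.

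If the formula is satisfiable, then $g=M$ at some point of $[0,2\pi]^d$. If every assignment violates at least $\gamma N$ clauses, then $g\le M-\gamma N$ everywhere. The test evaluates $g(x)$ to within $\gamma N/10$ and accepts if the result exceeds $M-\frac78\gamma N$. This establishes the first property.

**Deconvolving.** Each $g_c$ has at most $8Q^3$ nonzero Fourier coefficients. They have modulus at most one and lie at frequencies with $\|\omega\|^2\le3Q^2$. Define the real function

$$H(x):=\sum_c\sum_\omega\frac{\widehat g_c(\omega)}{\chi(\omega)}e^{\mathrm i\langle\omega,x\rangle},\qquad\text{so that}\qquad\mathbb EH(x+Z)=g(x).$$

Each coordinate appears in at most $\Delta k$ clauses. By (9), we have $|H|\le Ad$ and $\|\nabla H\|\le A\sqrt d$, where $A:=16\Delta kQ^4e^{24Q^2}$.

Let $Z':=\sqrt d\,Z/\|Z\|$, which is uniform on the sphere of radius $\sqrt d$. A centered Lipschitz function of $Z'$ has sub-Gaussian norm at most a constant times its Lipschitz constant (Vershynin, 2018, Theorem 5.1.4). In addition,

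$$|H(x+Z)-H(x+Z')|\le2Ad\min\Big\{1,\Big|\frac{\|Z\|}{\sqrt d}-1\Big|\Big\},$$

and the right side has sub-Gaussian norm $O(A\sqrt d)$ by (8). Thus $H(x+Z)-g(x)$ is centered with sub-Gaussian norm $O(A\sqrt d)$. Its log moment generating function at $\theta$ lies between $0$ and $C_1\theta^2A^2d$, for a constant $C_1$. Set

$$\theta:=\frac{\gamma}{(4C_1+2C)A^2},\qquad\Gamma:=\theta\gamma N,\qquad J(x):=\mathbb Ee^{\theta H(x+Z)}.$$

Then $\Gamma\ge\gamma^2Ne^{-O(4^k)}$ and $\theta|H|\le d/(2C)$. Moreover,

$$\theta g(x)\le\log J(x)\le\theta g(x)+\Gamma/4\qquad\text{for all }x.\tag{10}$$

In particular, $J\ge1$.

**Sampling the data.** Let $\mathcal B$ be the ball of radius $9\sqrt d$ about the origin, and let $\mu$ have density proportional to $e^{\theta H}\mathbf 1_{\mathcal B}$. Then

$$\int\psi(x-p)\,d\mu(p)=\Lambda\,\mathbb E\big[e^{\theta H(x+Z)}\mathbf 1_{\mathcal B}(x+Z)\big],\qquad\Lambda:=\frac{\int\psi}{\int_{\mathcal B}e^{\theta H}}.$$

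By (8), $\Lambda\ge\Lambda_0:=9^{-d}e^{-Cd-d/(2C)}$. The expectation on the right is at most $J(x)$ everywhere. For $x\in[0,2\pi]^d$, leaving $\mathcal B$ requires $\|Z\|>2\sqrt d$, so the expectation is at least $J(x)-Ce^{-d/(2C)}$.

Draw $n:=\lceil100\Lambda_0^{-2}e^{d/C}\rceil=2^{\Theta(d)}$ points from $\mu$, and put $\xi:=(C+2)e^{-d/(2C)}$. By Lemma 3 and $J\ge1$, with probability at least $0.99$,

$$\frac f{n\Lambda}\le e^{\xi}J\ \text{ on }\mathbb R^d,\qquad\frac f{n\Lambda}\ge e^{-2\xi}J\ \text{ on }[0,2\pi]^d.\tag{11}$$

The definition of $\xi$ leaves room to round the points to $O(d)$ bits per coordinate, since $\psi$ is Hölder continuous.

Suppose that the formula is satisfiable and that $f(x)\ge e^{-\Gamma/4}f^*$. Combining (10) and (11) gives

$$\theta g(x)\ge\theta M-\Gamma/2-3\xi.$$

Here $\xi=e^{-\Omega(N/\log N)}$ and $\Gamma\ge e^{-O(\sqrt N)}$, so $3\xi\le\Gamma/4$. Therefore $g(x)\ge M-\frac34\gamma N$, and the test accepts.

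**Running time.** It suffices to sample each point to within total variation distance $0.01/n$, which requires $H$ to accuracy $2^{-O(d)}$. By radial symmetry, each $\chi(\omega)$ is a ratio of two-dimensional integrals. Truncated Riemann sums with $2^{O(d)}$ nodes compute it to the required accuracy. Rejection sampling from the uniform distribution on $\mathcal B$ accepts with probability at least $e^{-d/C}$. The whole construction thus takes time $2^{O(d)}$ and succeeds with probability at least $0.9$. ∎

## F Finite Precision

Both algorithms can be run with $\tau=\mathrm{poly}(B,q,\log(1/\epsilon),\log(1/\zeta))$ bits. The bounds below are uniform over the perturbed kernels of Section 4 and over $(1+t)^{-\nu}$ with integer $\nu<q$.

In Algorithm 1, the logarithms of the radii are polynomially bounded in absolute value, and the iterates have at most exponential norm. Finite order implies $w(t)\ge w(1)\min\{1,t^{-q}\}$, so $\log(1/v_i)$ is polynomially bounded too. Hence $\pi$ can be computed to high relative accuracy, and $m$ to high absolute accuracy.

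The analysis uses the direction of $m$ only when $\|m\|\ge\rho/8$. Every good step has slack at least $\rho^2/(3K^2)$ in squared distance, because $e^{-y}-(1-y)\ge y^2/3$ on $[0,1]$. This slack absorbs the rounding of $x$ and $\rho$. Sampling from $\pi$ to within a factor of two changes only the constant in the exponent of $T$.

In Algorithm 2, the eigenvectors enter only through the bound on $\|\Pi\Sigma\|$, for which $0.3$ would suffice in place of $1/4$. It is therefore enough to approximate the eigenvectors of a nearby symmetric matrix. The inner iteration is a contraction, and interpolation amplifies errors by at most $(D+1)^s$. Finally, the proof of Theorem 2 leaves slack $\epsilon|f^*|/5$, which covers the rounding of $P$ and the comparison of the recorded points.
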